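# Condensation of the "Neural Gas" onto Spherical Shells for High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural-gas network places $N$ reference vectors by minimizing a rank-weighted distortion error with neighborhood range $\lambda$. The vectors are commonly described as a gas whose density is a power of the data density. In this paper, a lower bound is given on the resolution $M=N/\lambda$ that such a description needs. For standard Gaussian data in $D$ dimensions and the exponential neighborhood function, the global minimizers converge to a unique distribution as $N\to\infty$ with $M$ fixed. It is shown that 1) this distribution is exactly uniform on a single sphere whenever $M_0(b)\le M\le b^D$ with $b<2e^{-3/8}$, and this base is sharp, and 2) if $D\to\infty$ and $M^{1/D}\to b\in(1,\sqrt3)$, its whole support lies within $o(\sqrt D)$ of finitely many concentric spheres, whose radii obey an explicit recursion. The number of spheres diverges as $b\uparrow\sqrt3$, and for $b>\sqrt3$ no finite list of radii suffices. The first result also holds for optimal random codebooks.**

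## I. Introduction

Vector quantization represents a data distribution $P$ on $\mathbb R^D$ by reference vectors $w=(w_1,\dots,w_N)$. The neural-gas network of Martinetz, Berkovich, and Schulten [1] chooses them by a stochastic gradient descent on

$$E_{ng}(w,\lambda)=\frac1{2C(\lambda)}\sum_{k=0}^{N-1}e^{-k/\lambda}\,\mathbb E\|v-w_{i_k(v)}\|^2,\qquad C(\lambda)=\sum_{k=0}^{N-1}e^{-k/\lambda}. \tag{1}$$

Here $v$ has distribution $P$, and $w_{i_0(v)},w_{i_1(v)},\dots$ are the reference vectors in order of distance from $v$, with ties broken arbitrarily.

The network owes its name to an expansion in [1] which assumes that the reference vectors have a smooth, positive density $\varrho$. For a small neighborhood range, the expansion gives

$$\varrho\propto P^{D/(D+2)}, \tag{2}$$

in agreement with Zador's theory [2]. Methods of magnification control build on this law [3], although experiments show effects that it does not explain [4]. The expansion does not say how large the resolution $M=N/\lambda$ must be before a density exists at all.

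For Gaussian data, codebooks on a sphere attain the rate-distortion bound as $D\to\infty$ [5]. This concerns the leading order of the cost and does not identify the minimizer. The closest work to ours is that of Pronzato and Zhigljavsky [6], [7] on random codebooks for spherically symmetric data. In [7] they compute, for given dimensions, the codebook size at which the uniform distribution on a sphere ceases to be optimal. Singular optimizers are also known in rate-distortion theory [8] and, as concentric circles, in channel coding [9].

In this paper we determine the exact exponential rate up to which a single sphere is optimal, both for the neural gas and for random codebooks. For the neural gas we then show that the sphere gives way to a cascade of separated shells. To our knowledge, both the rate and the cascade are new. The proofs are given in the Appendices.

## II. The Limit of Many Reference Vectors

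From now on $v$ is a standard Gaussian vector and $M\ge1$. For a probability measure $\mu$ on $\mathbb R^D$, put

$$J(\mu)=\frac1{1-e^{-M}}\,\mathbb E\int_0^\infty\left(e^{-M\mu(B(v,\sqrt\xi))}-e^{-M}\right)d\xi, \tag{3}$$

where $B(v,r)$ is a closed ball. Let $\mu_w$ be the empirical distribution of the reference vectors.

We call $\|v\|^2-\|v-x\|^2$ the *gain* of $x$ at $v$. Let $U$ be one coordinate of a uniform unit vector, and let $Q(u)=\Pr(U\ge u)$. Given $\|v\|=a$, a point of norm $s$ has gain at least $y$ with probability $Q(u)$, where

$$u=\frac{y+s^2}{2as}.$$

For $s=0$, read $u=-\infty$ if $y\le0$ and $u=+\infty$ otherwise. For rotation-invariant $\mu$, define

$$F(a,y)=M\int Q(u)\,d\mu,\qquad g=e^{-F}-e^{-M},$$

$$\Phi(s)=\mathbb E\int g(a,y)\,Q(u)\,dy-e^{-M}s^2. \tag{4}$$

The function $\Phi$ measures the benefit of placing mass at radius $s$.

*Proposition 1:*

1) If $\lambda=N/M$, then $2E_{ng}(w,\lambda)=J(\mu_w)$.
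2) $J$ has a unique minimizer $\mu_{D,M}$. It is rotation invariant and supported in $B(0,2\sqrt M)$.
3) If $w$ minimizes (1) with $\lambda=N/M$, then $\mu_w\to\mu_{D,M}$ weakly as $N\to\infty$.
4) A rotation-invariant $\mu$ with finite second moment minimizes $J$ if and only if its function $\Phi$ attains its global maximum at every radius in its support.

We call $\mu_{D,M}$ the *ground state*. The proposition rests on convexity, as is usual in the optimization of random codebooks (see, e.g., [10]). It is proved in Appendix I.

## III. Condensation onto a Single Sphere

Let

$$b_1=2e^{-3/8}=1.3745\ldots$$

*Theorem 1:*

1) For every $b\in(1,b_1)$ there is an $M_0$ such that, whenever $M_0\le M\le b^D$, the ground state is the uniform distribution on the centered sphere of radius

$$\rho=\mathbb E\|v\|\;\frac{\mathbb E[Ue^{-MQ(U)}]}{\mathbb E[e^{-MQ(U)}]}. \tag{5}$$

2) If $M^{1/D}\to b\in(b_1,\infty)$, then for large $D$ no uniform distribution on a centered sphere is optimal.
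3) Consider instead choosing $\mu$ to minimize the expected distortion of $M+1$ reference vectors drawn independently from $\mu$. A sphere is again optimal in the range of 1) and not optimal in the range of 2). In (5), $(1-Q)^M$ replaces $e^{-MQ}$.

The first statement is exact in each finite dimension to which it applies. Once $M\ge M_0$, the ground state can have a density only if $N/\lambda$ is exponentially large in $D$.

The value of $b_1$ has a simple interpretation. To leading order, a data vector is closer to the origin than to its neighbors on the sphere when $\|v\|<\sqrt D/2$. This event has probability $b_1^{-D+o(D)}$, and the sphere loses its optimality when this probability exceeds $1/M$. Appendix III shows that no other radius becomes profitable earlier.

## IV. The Cascade of Shells

Let $D\to\infty$ with $M^{1/D}\to b\in(1,\infty)$, and put

$$\delta=b^{-2},\qquad p(\alpha)=\alpha^2e^{1-\alpha^2},\qquad f(\alpha)=f_\delta(\alpha)=\alpha^2-\delta e^{\alpha^2-1}.$$

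For $b<\sqrt3$, start from $\alpha_0=1$. Given $\alpha_j$, define

$$\sigma_j=\sqrt{f(\alpha_j)},\qquad L_j(\alpha)=\sigma_j^2\left(\frac{2\alpha}{\alpha_j}-1\right).$$

If $f(\alpha_j/2)\le0$, stop and set $K=j$. Otherwise, let $\alpha_{j+1}$ solve

$$f(\alpha_{j+1})=L_j(\alpha_{j+1}),\qquad \alpha_j/2<\alpha_{j+1}<\alpha_j. \tag{6}$$

We use $\sigma_0=\sqrt{1-\delta}$ and $L_0$ for other values of $b$ as well. Finally, let

$$S_D=\{\|x\|/\sqrt D:\ x\in\operatorname{supp}\mu_{D,M}\}.$$

*Theorem 2:* Suppose $M^{1/D}\to b\in(1,\sqrt3)$.

1) Equation (6) has a unique solution, and $K$ is finite. We have $K=0$ exactly when $b\le b_1$, and $K\to\infty$ as $b\uparrow\sqrt3$.
2) If $f(\alpha_K/2)<0$, then $S_D\to\{\sigma_0,\dots,\sigma_K\}$ in Hausdorff distance. In the borderline case $f(\alpha_K/2)=0$, the same holds after adjoining $0$ to both sets.
3) For every sufficiently small $\epsilon>0$ and every $j\le K$,

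$$\mu_{D,M}\left\{x:\left|\|x\|/\sqrt D-\sigma_j\right|<\epsilon\right\}=p(\alpha_j)^{D/2}e^{o(D)}.$$

If instead $b>\sqrt3$, the sets $S_D$ have infinitely many limit points.

For example, $b=\sqrt2$ gives two shells, with radii of about $0.71\sqrt D$ and $0.27\sqrt D$. A third appears near $b=1.59$. The gaps between the shells carry no mass at all. In contrast, (2) describes a Gaussian cloud concentrated near radius $\sqrt D$.

The mechanism is as follows. Shell $j$ offers data of norm $\alpha\sqrt D$ the gain $DL_j(\alpha)$. Where $f$ is positive, the gain must be at least $Df(\alpha)$, since otherwise it pays to move mass to serve those data. A new shell therefore starts where $L_j$ falls below $f$. Its own line then lies above $f$ on a whole interval, which produces the next gap. Appendix II proves this.

## V. Discussion

For Gaussian data we found two sharp exponential thresholds for the resolution $N/\lambda$. From a constant up to base $2e^{-3/8}$, the ground state is a single sphere. Up to base $\sqrt3$, it is confined to finitely many thin shells. This does not contradict (2) as a limit in fixed dimension, but it bounds how early that limit can set in. The inner shells have exponentially small mass, so they cannot be seen in the weak limit of the radial distribution.

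The results concern global minimizers, with $N\to\infty$ taken first. They do not describe the on-line dynamics or a fixed small $\lambda$. In Theorem 2 each shell is shown to have thickness $o(\sqrt D)$, not thickness zero. We have not treated $M<M_0$ or determined the limiting support for $b\ge\sqrt3$.

## Appendix I

*Proof of Proposition 1:* Let $n(\xi)$ count the reference vectors in $B(v,\sqrt\xi)$. Then

$$\|v-w_{i_k}\|^2=\int_0^\infty\mathbf 1\{n(\xi)\le k\}\,d\xi.$$

Summing the geometric weights proves 1).

The function $H(t)=(e^{-Mt}-e^{-M})/(1-e^{-M})$ is decreasing and strictly convex, and $c_M(1-t)\le H(t)\le1-t$ on $[0,1]$ with $c_M>0$. Hence $J(\mu)$ is comparable to $D+\int\|x\|^2d\mu$, and its sublevel sets are tight. The portmanteau theorem and Fatou's lemma make $J$ weakly lower semicontinuous, so a minimizer exists.

By strict convexity, two minimizers give the same mass to almost every ball. Their convolutions with a Gaussian then agree, and so they are equal. Uniqueness implies rotation invariance.

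The empirical distribution of $N$ independent samples from $\mu_{D,M}$ has expected cost tending to $J(\mu_{D,M})$, by dominated convergence and $H(t)\le1-t$. Tightness, lower semicontinuity, and uniqueness now give 3).

The derivative of $J$ at $\mu$ toward $\mu'$ is a positive multiple of $\int\varphi\,d(\mu'-\mu)$, where

$$\varphi(x)=\mathbb E\int_0^{\|v-x\|^2}e^{-M\mu(B(v,\sqrt\xi))}d\xi=\text{const}-\Phi(\|x\|).$$

Since $\varphi$ is continuous, taking point masses for $\mu'$ proves necessity in 4). Convexity proves sufficiency.

Finally, for $\|x\|=s\ge2\sqrt M$ and a standard normal $Z$,

$$\varphi(x)-\varphi(x/2)\ge s\left[e^{-M}\mathbb E(\tfrac{3s}4-Z)_+-\mathbb E(Z-\tfrac{3s}4)_+\right]\ge s\left[\tfrac{3s}4e^{-M}-e^{-9s^2/32}\right]>0.$$

Thus $x$ is not in the support of the minimizer. ∎

## Appendix II

We prove Theorem 2. The letters $c,C$ denote positive constants independent of $D$.

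### A. The Recursion

Let $b<\sqrt3$ and $\Delta_j=L_j-f$. Since $\Delta_j'''>0$ on $(0,\infty)$, this function has at most three zeros there, counted with multiplicity. It tends to $+\infty$ as $\alpha\to\infty$.

For $j=0$ there is a double zero at $1$, with $\Delta_0''(1)=6\delta-2>0$. Hence $\Delta_0>0$ on $(1,\infty)$. For $j\ge1$, the function $f/\alpha^2=1-\delta/p$ has positive derivative on $(0,1)$. This gives $\Delta_j'(\alpha_j)<0$, so there is another zero to the right of $\alpha_j$.

In both cases, $\Delta_j$ is positive just to the left of $\alpha_j$ and has at most one zero in $(0,\alpha_j)$, necessarily simple. Also $\Delta_j(\alpha_j/2)=-f(\alpha_j/2)$. There are two possibilities.

- If $f(\alpha_j/2)>0$, then (6) has a unique solution. We have $L_j>f$ on $(\alpha_{j+1},\alpha_j)$ and $L_j<f$ on $(0,\alpha_{j+1})$.
- If $f(\alpha_j/2)\le0$, then $L_j>f$ on $(\alpha_j/2,\alpha_j)$ and $f<0$ on $(0,\alpha_j/2)$.

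In the first case $0<\sigma_{j+1}<\sigma_j$. Comparing values at the endpoints gives

$$L_{j+1}\ge L_j\quad\text{on }[0,\alpha_{j+1}]. \tag{7}$$

If the recursion never stopped, $\alpha_j$ would converge to some $\alpha\in(0,1)$. The slopes of the secants $L_j$ would give $f'(\alpha)=2f(\alpha)/\alpha$, which is impossible. The condition $K=0$ reads $p(1/2)\le\delta$, that is, $b\le b_1$.

Now let $b\uparrow\sqrt3$ and suppose $\alpha_j\to1$. Then $\alpha_{j+1}$ eventually exists. The limit of $\Delta_j$ has a triple zero at $1$ and hence no other zero, so $\alpha_{j+1}\to1$. Induction gives $K\to\infty$, proving 1).

### B. Estimates on the Exponential Scale

Let $b>1$ be arbitrary. Write $a=\alpha\sqrt D$, $s=\sigma\sqrt D$, and $y=\gamma D$, so that $u=(\gamma+\sigma^2)/(2\alpha\sigma)$.

The density of $U$ is proportional to $(1-u^2)^{(D-3)/2}$. Consequently $Q(u_D)^{2/D}\to(1-u_+^2)_+$ when $u_D\to u$, and for $D\ge7$,

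$$|Q^{(k)}(u)|\le D^2(1-u_+^2)_+^{(D-5)/2},\qquad k=0,1,2. \tag{8}$$

By Stirling's formula, the density of $\alpha$ is $(1+o(1))\sqrt{D/\pi}\,\alpha^{-1}p(\alpha)^{D/2}$. Put

$$W=p(\alpha)(1-u_+^2)_+\le1,$$

and call the set $-2\alpha-1\le\gamma\le\alpha^2$ the *strip*. Above the strip, $Q(u)=0$. Any part of the strip contributes at most

$$D^C\sup gW^{(D-5)/2} \tag{9}$$

to the integral in (4), where the supremum is over that part.

Consider any sequence of rotation-invariant measures, and let $m_D$ be $M$ times the distribution of $\sigma$. Pass to a subsequence along which $m_D(I)^{2/D}$ converges for every open interval $I$ with rational endpoints. The function

$$\nu(\sigma)=\inf_{I\ni\sigma}\lim m_D(I)^{2/D}\in[0,b^2]$$

is upper semicontinuous. Every $\sigma$ with $\nu(\sigma)>0$ is a limit of support radii. For $\nu(\sigma)>1$, define $\tau(\sigma)=\sqrt{1-1/\nu(\sigma)}\le\sigma_0$ and

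$$\ell_\sigma(\alpha)=2\alpha\sigma\tau(\sigma)-\sigma^2=\alpha^2\tau(\sigma)^2-(\sigma-\alpha\tau(\sigma))^2. \tag{10}$$

Let $G=\sup_\sigma\ell_\sigma$, with $\sup\emptyset=-\infty$.

*Lemma 1:* If $\gamma<G(\alpha)$, then eventually $F\ge e^{cD}$ near $(\alpha,\gamma)$. If $\gamma>G(\alpha)_+$, then eventually $F\le e^{-cD}$ near $(\alpha,\gamma)$.

*Proof:* In the first case, choose $\sigma$ and $0<t<\tau(\sigma)$ with $2\alpha\sigma t-\sigma^2>\gamma$. Then $F\ge m_D(I)Q(t)$ for a small interval $I\ni\sigma$, and $\nu(\sigma)(1-t^2)>1$.

In the second case, only $\sigma\le2\alpha$ contributes to $F$. For each such $\sigma$ we have $u>0$, and $u>\tau(\sigma)$ if $\nu(\sigma)>1$. Thus $\nu(\sigma)(1-u^2)_+<1$. A finite cover of $[0,2\alpha]$ by small intervals gives the claim. ∎

*Lemma 2:* Let $\delta'>0$, and suppose $G\ge f_{\delta'}$ wherever $f_{\delta'}\ge0$. Let $(\alpha_D,\gamma_D)$ lie in the strip, let $\sigma_D\ge0$, and suppose

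$$\liminf\left(gW^{(D-5)/2}\right)^{2/D}\ge\delta'$$

at these points. Then the sequence is bounded, and every limit point satisfies

$$\sigma^2=\gamma=G(\alpha)=f_{\delta'}(\alpha).$$

*Proof:* We have $\liminf W\ge\delta'$ and $g\ge e^{-CD}$. Hence $\alpha_D$ stays in a compact subset of $(0,\infty)$, and $\gamma_D$ is bounded. Since $u<1$, we have $\gamma_D+\sigma_D^2\le2\alpha_D\sigma_D$, so $\sigma_D$ is bounded as well.

At a limit point, $p(\alpha)\ge\delta'$, and Lemma 1 gives $\gamma\ge G(\alpha)$. Therefore

$$\gamma\ge G(\alpha)\ge f_{\delta'}(\alpha)\ge0.$$

If $\sigma=0$, then $\gamma\le0$ and the claim follows. If $\sigma>0$, the inequality $W\ge\delta'$ reads

$$\gamma+\frac{(\gamma-\sigma^2)^2}{4\sigma^2}\le f_{\delta'}(\alpha),$$

and the claim follows again. ∎

### C. The Optimality Conditions

Now take the measures to be the ground states.

*The outer shell.* The cost $J/D$ equals $(1+o(1))\,\mathbb E\int_{-\infty}^{\alpha^2}g\,d\gamma$, and $\alpha\to1$ in mean square. For the sphere of radius $\sigma_0\sqrt D$, the envelope is $L_0$ and $g$ vanishes below the strip. By Lemma 1, this sphere has $J/D\le\delta+o(1)$.

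For the ground state, Lemma 1 gives $\liminf J/D\ge1-G(1)_+$. Thus $G(1)\ge\sigma_0^2$. By (10) and upper semicontinuity,

$$\nu(\sigma_0)=b^2,\qquad L_0(\alpha)\le G(\alpha)\le\sigma_0^2\alpha^2. \tag{11}$$

In particular, $G$ is finite and convex, hence continuous.

*A lower bound on $G$.* Let $\Lambda=\max\Phi$. Since $0\le\Phi(0)\le\Lambda\le J\le D$, we may assume $\Lambda^{2/D}\to\delta'\in[0,1]$.

Given $G(\alpha)_+<\gamma<\alpha^2$, evaluate $\Phi$ at $\sigma=\sqrt\gamma$ and retain only a small neighborhood of $(\alpha,\gamma)$ in (4). There $g\to1$, so

$$\delta'\ge p(\alpha)(1-\gamma/\alpha^2).$$

This means $G_+\ge f_{\delta'}$, and $\alpha=1$ gives $\delta'\ge\delta$. It follows that

$$G\ge f_{\delta'}\quad\text{wherever }f_{\delta'}\ge0. \tag{12}$$

At the zeros of $f_{\delta'}$ we use continuity if $\delta'<1$, and $G(1)>0$ if $\delta'=1$.

*The support.* Below the strip, $F\ge m_D([0,1))\ge e^{cD}$. By the support bound in Proposition 1, $g=0$ for $y<-4a\sqrt M-4M$. The region below the strip therefore contributes less than every exponential in $D$ to (4). The same holds for $e^{-M}s^2$ on the support.

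On the support, $\Phi=\Lambda$. By (9) and Lemma 2, the sets $S_D$ are uniformly bounded, and each limit point $\sigma$ has a *contact point* $\alpha$ satisfying

$$\sigma^2=G(\alpha)=f_{\delta'}(\alpha). \tag{13}$$

If also $\sigma>0$ and $\nu(\sigma)>1$, then $\ell_\sigma(\alpha)\le G(\alpha)$ yields

$$\tau(\sigma)^2\le\sigma^2/\alpha^2=1-\delta'/p(\alpha). \tag{14}$$

Taking $\sigma=\sigma_0$ gives $\delta'\le\delta$. Hence $\delta'=\delta$.

### D. Identification of the Shells

Let $b<\sqrt3$. We show by induction on $j\le K$ that

- $\nu(\sigma_i)=b^2p(\alpha_i)$, and hence $\ell_{\sigma_i}=L_i$, for $i\le j$;
- all contact points in $[\alpha_j,\infty)$ belong to $\{\alpha_0,\dots,\alpha_j\}$.

For $j=0$ this follows from (11) and Part A. Suppose it holds for some $j<K$. There is no contact point in $(\alpha_{j+1},\alpha_j)$, because $G\ge L_j>f$ there.

Thus any positive $\sigma\notin\{\sigma_0,\dots,\sigma_j\}$ with $\nu(\sigma)>1$ has a contact point at most $\alpha_{j+1}$. Since $p$ increases on $(0,1)$, (14) gives

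$$\tau(\sigma)\le\sigma_{j+1}/\alpha_{j+1}. \tag{15}$$

For $\alpha$ just below $\alpha_{j+1}$, (12) gives $G(\alpha)\ge f(\alpha)>L_j(\alpha)>0$. Choose $\sigma$ with $\ell_\sigma(\alpha)>L_j(\alpha)$. It is positive and, by (7), differs from $\sigma_0,\dots,\sigma_j$. So (15) applies.

As $\alpha\uparrow\alpha_{j+1}$, we have $L_j(\alpha)\to\sigma_{j+1}^2$. Equations (10) and (15) force $\tau(\sigma)\to\sigma_{j+1}/\alpha_{j+1}$ and $\sigma\to\sigma_{j+1}$. Upper semicontinuity and (15) now give $\tau(\sigma_{j+1})=\sigma_{j+1}/\alpha_{j+1}$. This is the required value of $\nu(\sigma_{j+1})$, and the induction is complete.

By Part A, the only possible contact point below $\alpha_K$ is $\alpha_K/2$. It can occur only in the borderline case, and it corresponds to $\sigma=0$. Together with (13) this proves 2), and the values of $\nu$ prove 3). The limits do not depend on the subsequence, so the full sequence converges.

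Finally, let $b>\sqrt3$. Then $\Delta_0''(1)<0$, so $G\ge f>L_0$ in a punctured neighborhood of $1$. For $\alpha$ in this neighborhood, choose $\sigma$ with $\ell_\sigma(\alpha)>L_0(\alpha)$. Then $\sigma\ne\sigma_0$, while (10) forces $\sigma\to\sigma_0$ as $\alpha\to1$. These are infinitely many limits of support radii. ∎

## Appendix III

We prove Theorem 1. For statement 1), it suffices to show that the sphere is eventually optimal along every sequence with $M\to\infty$ and $M^{1/D}\to b\in[1,b_1)$. We keep the notation $\delta=b^{-2}$ and $\sigma_0=\sqrt{1-\delta}$.

### A. The Candidate Radius

For the uniform distribution on a sphere of radius $\rho>0$, substitute $y=2a\rho t-\rho^2$ in (4). Then $g(t)=e^{-MQ(t)}-e^{-M}$ and

$$\Phi(s)=2\rho\Psi(s)-e^{-M}s^2,\qquad \Psi(s)=\mathbb E\left[a\int g(t)Q(u)\,dt\right],$$

where

$$u-t=\frac{(s-\rho)(s+\rho-2at)}{2as},\quad \partial_su=\frac{s^2+\rho^2-2a\rho t}{2as^2},\quad \partial_s^2u=\frac{\rho(2at-\rho)}{as^3}. \tag{16}$$

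Differentiation gives $\Phi'(\rho)=-2\,\mathbb E[e^{-MQ(U)}(\rho-aU)]$, with $a$ and $U$ independent. Thus $\Phi'(\rho)=0$ exactly for the radius (5), which we now fix.

The function $Q$ is log-concave, and it is convex on $[0,\infty)$. An integration by parts shows that, uniformly as $t\sqrt D\to\infty$ with $t<1$,

$$-Q'(t)/Q(t)=(1+o(1))\,Dt/(1-t^2). \tag{17}$$

Define $\theta$ by $MQ(\theta)=1$, put $\eta=-Q'(\theta)/Q(\theta)$, and write $t=\theta-\zeta/\eta$. Then $\theta\to\sigma_0$ and $D\theta^2\asymp\log M\to\infty$. The two convexity properties and the mean value theorem give

$$1+\zeta\le MQ(t)\le e^\zeta\quad(t\ge0),\qquad g(t)\le Me^{-M/2}Q(|t|)\quad(t<0). \tag{18}$$

Under the weight in (5), $X=MQ(U)$ is a standard exponential variable conditioned on $X\le M$. On $U\ge0$, (18) places $\eta(\theta-U)$ between $\log X$ and $X-1$. The event $U<0$ contributes $O(Me^{-M/2}\log M)$ to its mean. Since $\mathbb Ea=\sqrt D+O(D^{-1/2})$, we obtain

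$$\rho=\theta\sqrt D+O(1/\rho).$$

We measure $\Psi$ in units of $\Psi_0=\sqrt D/(M\eta)\asymp1/(M\rho)$.

### B. The Local Contribution

Fix a small $\epsilon>0$. Call $(a,t,s)$ *local* if $a/\sqrt D$, $t/\theta$, and $s/\rho$ are all within $\epsilon$ of $1$. Write $a=\sqrt D+z$ and $s=\rho+x$. At local points,

$$\rho-at=-\theta z+O((1+|\zeta|)/\rho),\qquad u-t=O(\epsilon^2\theta).$$

Equations (16) and (17) therefore give, for large $D$,

$$\log\frac{Q(u)}{Q(t)}=\frac{2\sigma_0zx-x^2}{2\delta}+O\big(\epsilon(1+x^2+z^2+|\zeta|)\big). \tag{19}$$

The error tends to zero for bounded $x,z,\zeta$.

The density of $z$ tends to $\pi^{-1/2}e^{-z^2}$ and is at most $Ce^{-(1-C\epsilon)z^2}$ in the local region. By (17) and (18), $Mg(t)Q(t)$ tends to the probability density $e^{\zeta-e^\zeta}$ and is at most $Ce^{-|\zeta|/2}$.

Because $\delta>1/3$, the quadratic form $-z^2+(2\sigma_0zx-x^2)/(2\delta)$ is negative definite. For small $\epsilon$, the local integrand of $\Psi/\Psi_0$ in the variables $z,\zeta$ is therefore at most

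$$Ce^{-c(x^2+z^2+|\zeta|)}. \tag{20}$$

Its integral is at most $Ce^{-cx^2}$ and converges, uniformly for bounded $x$, to

$$\chi(x)=\exp\left(-\frac{3\delta-1}{4\delta^2}\,x^2\right).$$

The first two derivatives converge as well. Indeed, (16) and (17) give

$$\eta\,\partial_su\to\frac{x-\sigma_0z}\delta,\quad \eta\,\partial_s^2u\to\frac1\delta,\quad \frac{Q'(u)}{\eta Q(u)}\to-1,\quad \frac{Q''(u)}{\eta^2Q(u)}\to1.$$

For bounded $x$, differentiation multiplies the majorant (20) by at most $C(1+|z|+|\zeta|)^2$, so dominated convergence applies.

### C. The Remaining Contribution

We show that the nonlocal part of $\Psi$ is $o(\Psi_0)$ uniformly in $s$, and that its first two derivatives are $o(\Psi_0)$ for bounded $x$.

The integrand vanishes unless $-1\le t\le(a^2+\rho^2)/(2a\rho)$, and such points lie in the strip. For bounded $x$, both derivatives in (16) are $O(1/a+|t|/\rho)$. Since $\int p^{5/2}(\alpha+1/\alpha)^3d\alpha<\infty$, (8) shows that the bound (9) applies to $\Psi$ and to these derivatives.

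*The case $b>1$.* Here $G=L_0$ and $\Psi_0^{2/D}\to\delta$. Since $b<b_1$, Appendix II-A shows that $L_0\ge f$ wherever $f\ge0$, with equality only at $1$.

If the claim failed, (9) and Lemma 2 would produce nonlocal points tending to $\alpha=1$, $\sigma=\sigma_0$, and $\gamma=\sigma_0^2$. Then $t\to\sigma_0$, so these points would eventually be local, a contradiction.

*The case $b=1$.* Choose $\epsilon'>0$ small compared with $\epsilon$. By (9), the region $|\alpha-1|>\epsilon'$ contributes at most $e^{-cD}$, whereas $\Psi_0=e^{-o(D)}$. So assume $|\alpha-1|\le\epsilon'$, and put $T=t/\theta$ and $R=s/\rho$. For bounded $x$, the derivatives in (16) are $O((1+|T|)/\sqrt D)$.

For $0\le T\le1-\epsilon'$, (17) gives $g\le\exp(-e^{c\rho^2})$. For $T<0$ we use (18). Since $|Q^{(k)}|\le CD^{k/2}$, these two ranges contribute

$$O\left(\rho\exp(-e^{c\rho^2})+Me^{-M/2}\right)=o(\Psi_0),$$

derivatives included.

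At the remaining nonlocal points, $T\ge1-\epsilon'$ and either $T\ge1+\epsilon$ or $|R-1|\ge\epsilon$. With $\kappa=\rho/(a\theta)=1+O(\epsilon')$,

$$\frac u\theta=\frac{2T-\kappa+\kappa R^2}{2R}\ge1+c\sqrt T.$$

For large $T$, this follows from $u/\theta\ge\sqrt{\kappa(2T-\kappa)}$. For bounded $T$, the quotient diverges as $R\to0$ or $R\to\infty$. On the remaining compact set it follows by continuity from $\epsilon'=0$, where $u/\theta-1=(2(T-1)+(R-1)^2)/(2R)>0$.

For $u\ge\theta$ and $k\le2$, log-concavity and the formula for the density of $U$ give

$$|Q^{(k)}(u)|\le CM^{-1}(Du)^ke^{-D\theta(u-\theta)/2}.$$

These points therefore contribute, derivatives included, at most

$$C\rho^3M^{-1}\int_{1/2}^\infty(1+T)^4e^{-c\rho^2\sqrt T}\,dT=o(\Psi_0).$$

### D. Conclusion

*Statement 1).* Consider

$$\chi_D(x)=\frac{\Phi(\rho+x)+e^{-M}\rho^2}{2\rho\Psi_0}.$$

Since $Me^{-M}\rho^2\to0$, Parts B and C show that $\chi_D\to\chi$ in $C^2$ on bounded intervals. They also show that $\chi_D(x)\le Ce^{-cx^2}+o(1)$ uniformly for $x\ge-\rho$.

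Thus, for large $D$, $\chi_D$ is strictly concave on a fixed neighborhood of $0$ and smaller than $\chi_D(0)$ outside it. As $\chi_D'(0)=0$ exactly, $\Phi$ has its global maximum at $\rho$. Proposition 1 completes the proof.

*Statement 2).* The point mass at the origin costs $D$ and is not optimal, by the comparison in Appendix II-C. An optimal sphere must therefore have the radius (5). Part A applies for every finite $b$, and (18) gives $\Psi(\rho)=O(\Psi_0)$. Hence $\limsup\Phi(\rho)_+^{2/D}\le\delta$.

Since $b>b_1$, there is an $\alpha<1/2$ with $p(\alpha)>\delta$. Choose $\gamma\in(L_0(\alpha),0)$. Near $(\alpha,\gamma)$ we have $t\ge\sigma_0+c$, so $g\to1$. Therefore $\liminf\Phi(0)^{2/D}\ge p(\alpha)>\delta$, and $\rho$ does not maximize $\Phi$.

*Statement 3).* The expected distortion is the convex functional

$$\mathbb E\int_0^\infty\left(1-\mu(B(v,\sqrt\xi))\right)^{M+1}d\xi.$$

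Its optimality condition at a sphere is that $\rho$ maximize $\Psi$, now with $g=(1-Q)^M$. This $g$ vanishes for $t\le-1$, is at most $e^{-MQ}$, and is asymptotic to $e^{-MQ}$ when $MQ$ is bounded. It satisfies (18) for large $M$. Under the corresponding weight, $X=MQ(U)$ has density at most $2e^{-X}$. These are the only properties of the weight used above, so both proofs apply with the term $e^{-M}s^2$ omitted. ∎
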